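# On Agnostic Linear Classification with Monotonicity Constraints and Gaussian Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study ordinal classification in the model of Kotłowski and Słowiński, where the class label increases stochastically with every attribute. We show that this assumption changes the computational complexity of learning. Let the $m$ attributes be independent standard Gaussian variables, with no further condition on the noise or the Bayes classifier. We prove that the two-class 0-1 risk of a halfspace through the origin, and the rank loss of a linear score, are convex along great circles in the positive orthant. A one-pass perceptron comes within $\varepsilon$ of either optimum in time $O(m^2/\varepsilon^3)$. Without the constraints, the classification problem has statistical query complexity $m^{\Omega(1/\varepsilon^2)}$. For linear classifiers with thresholds, many classes, and any monotone loss that is convex in the prediction, we match the best risk up to $\varepsilon$ in quasi-polynomial time, with an output that need not be linear or monotone. We prove that with thresholds no statistical query algorithm is polynomial. Finally, we treat two-class problems with convex families of Lipschitz monotone scores, and attributes that are monotone Lipschitz images of a Gaussian vector. Here gradient ascent reaches the Bayes risk in polynomial time, provided that the family contains a Bayes score not concentrated near zero and the initial model beats the constant classifiers.

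**Index Terms**—Monotonicity constraints, ordinal classification, stochastic dominance, agnostic learning, halfspaces, ranking, statistical queries

## 1 Introduction

In many decision problems it is known beforehand that improving an attribute cannot make a high class less likely. Kotłowski and Słowiński [1] expressed this knowledge as stochastic dominance between the conditional label distributions. They identified the losses for which it gives a monotone Bayes classifier, and proved the consistency of isotonic methods for attributes with a density. They also found experimentally that repairing violations of monotonicity helps restricted learners, such as logistic regression and RankBoost, and that the benefit fades as attributes are added.

This fading is inevitable for such repairs. With $m$ independent continuous attributes, two objects are comparable with probability $2^{1-m}$, so a training set of polynomial size typically has no comparable pair. Learning an arbitrary monotone function is also expensive. The minimax rate of isotonic regression is about $n^{-1/m}$ for $m\ge2$ [2], and the known learners on the Boolean cube take time exponential in $\sqrt m$ [3], [4]. In high dimension one therefore fits a restricted model, usually a weighted sum. Are the constraints then of any use?

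For weighted sums, the difficulty lies in computation. Minimizing the number of misclassified objects [5] or misordered pairs [6] is a nonconvex problem. Even for Gaussian attributes, the best general algorithms for coming within $\varepsilon$ of the best halfspace take time $m^{O(1/\varepsilon^2)}$ [7], [8]; see [9] for recent proper learners. This is optimal among statistical query (SQ) algorithms when $\varepsilon\ge m^{-c}$, already for halfspaces through the origin [8]. Polynomial-time methods approximate the optimal risk within a constant factor [10], [11], which says little when the labels are noisy.

Stronger guarantees are known when the Bayes classifier is itself a halfspace. If it passes through the origin, polynomial time suffices under the Massart or Tsybakov noise condition [12], [13]. Without a noise condition, the SQ complexity is $m^{\Omega(\log(1/\varepsilon))}$, and the algorithm of [14] takes time $m^{O(\log(1/\varepsilon))}2^{\mathrm{poly}(1/\varepsilon)}$. Tractable optimization is also known for models in which the label depends on a single linear score [15], [16]. Stochastic dominance implies none of these assumptions.

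The contribution of this paper is threefold. First, for standard Gaussian attributes, we show that stochastic dominance makes the risk of halfspaces through the origin *convex* along great circles of nonnegative weights (Theorem 1). This holds precisely for the losses singled out in [1]. It gives a perceptron with excess risk $1.2(m/n)^{1/3}$ over the best such halfspace, and the same bound for linear ranking with any number of classes.

Second, for the same attributes, we allow thresholds. We match the best halfspace in time $(m/\varepsilon)^{O(\log^2(1/\varepsilon))}$, using a possibly nonlinear classifier (Theorem 3). The result extends to $K$ classes for monotone losses that are convex in the prediction. We prove an SQ lower bound of $m^{\Omega(\log(1/\varepsilon))}$ for $\varepsilon$ of order $m^{-4}$ (Theorem 4). Thus the constraints reduce the dependence on $1/\varepsilon$ from exponential to quasi-polynomial, and within the SQ model it cannot become polynomial.

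Third, we bound the excess risk of a nonlinear monotone score by a directional derivative of the sigmoid objective, with no dependence on the dimension (Theorem 5). This part allows attributes that are monotone Lipschitz images of a Gaussian vector. It requires Lipschitz scores, a Bayes score in the model that is not concentrated near zero, and a nontrivial starting point.

## 2 Problem Statement

An example is a pair $(x,y)$ with $x=(x^1,\dots,x^m)\in\mathbb R^m$, $m\ge2$, and $y\in\{1,\dots,K\}$. Vectors are compared coordinatewise. A function is *monotone* if it is nondecreasing in every coordinate. As in [1], the distribution is *monotonically constrained* if $P(y\ge k\mid x)$ is monotone for every $k$. Equivalently, $\mathbb E[u(y)\mid x]$ is monotone for every nondecreasing $u$.

A classifier $h$ has risk $L(h)=\mathbb E L(y,h(x))$. For $k=2,\dots,K$, let
$$z_k(y)=L(y,k-1)-L(y,k)$$
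be the saving from raising the prediction from $k-1$ to $k$. We scale the loss so that $|z_k|\le1$. The loss is *monotone* if every $z_k$ is nondecreasing in $y$; this is the condition of [1, Theorem 1]. Telescoping gives
$$L(h)=\mathbb E L(y,1)-\sum_{k=2}^K\mathbb E\big[z_k(y)1_{h(x)\ge k}\big].\tag{1}$$

We therefore work mostly with the following *binary problem*. We observe i.i.d. pairs $(x,z)$ such that $|z|\le1$ and $g(x)=\mathbb E[z\mid x]$ is monotone. We seek a set $U$ with large *gain*
$$\Gamma(U)=\mathbb E[z1_U(x)].$$
For two classes, the gain equals a constant minus the risk. We write
$$U_{w,\theta}=\{x:w\cdot x>\theta\},\qquad \Gamma(w)=\Gamma(U_{w,0}),\qquad S_+=\{w\ge0:|w|=1\}.$$
The empty set and $\mathbb R^m$ count as halfspaces. Running times count operations on real numbers.

Throughout, $\xi$ is an independent standard Gaussian vector or variable, and $\varphi,\Phi$ are the normal density and distribution function. Function norms refer to the Gaussian measure. We use the operator $T_\rho f(x)=\mathbb E f(\rho x+\sqrt{1-\rho^2}\,\xi)$, which preserves monotonicity, and four standard facts (see [17, Chapter 11]).

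**(F1)** Let $\psi_\alpha$ be the orthonormal Hermite polynomials, and $f_j$ the component of $f$ of degree $j$. Then $(T_\rho f)_j=\rho^jf_j$, $\nabla T_\rho=\rho T_\rho\nabla$, and $\|\nabla f\|_2^2=\sum_j j\|f_j\|_2^2$. At most $(m+1)^d$ of the $\psi_\alpha$ have degree at most $d$.

**(F2)** If $1<p\le q$ and $\rho^2\le(p-1)/(q-1)$, then $\|T_\rho f\|_q\le\|f\|_p$.

**(F3)** $\mathbb E|f(\xi+\mu)|\le e^{|\mu|^2/2}\|f\|_2$, by the Cauchy–Schwarz inequality.

**(F4)** For Lipschitz $f,\tilde f$, $\operatorname{Cov}(f,\tilde f)=\int_0^1\mathbb E[\nabla f\cdot T_\rho\nabla\tilde f]\,d\rho$. This follows from (F1).

## 3 Convexity of the Risk

### 3.1 Great Circles

We first observe that negative weights are never needed.

**Lemma 1.** *Let $x\sim N(0,I)$ in the binary problem. Replacing the coordinates of $w$ by their absolute values does not decrease $\Gamma(U_{w,\theta})$.*

**Proof.** Suppose $w^j<0$. Let $w'$ and $x'$ be $w$ and $x$ with the $j$th coordinate negated. Pairing $x$ with $x'$ gives
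$$\Gamma(U_{w',\theta})-\Gamma(U_{w,\theta})=\mathbb E\big[1_{x^j>0}\,(g(x)-g(x'))\,(1_{w'\cdot x>\theta}-1_{w\cdot x>\theta})\big].$$
Both differences are nonnegative when $x^j>0$. □

When a hyperplane with a nonnegative normal is rotated, one half of it moves down in the dominance order and the other half moves up. This is the source of convexity.

**Theorem 1.** *In the binary problem, let $x$ be spherically symmetric with $P(x=0)=0$. Then $\Gamma(w)$ is a concave function of arc length along every great-circle arc in $S_+$.*

**Proof.** Let $w_t=a\cos t+b\sin t$ with $a,b$ orthonormal, and suppose $w_t\ge0$ for $0\le t\le r$. Write $x=Rw_\alpha+x_\perp$, where $R>0$ and $x_\perp$ is orthogonal to $a$ and $b$. The angle $\alpha$ is uniform and independent of $(R,x_\perp)$. With $H(s)=\frac1{2\pi}\mathbb E g(Rw_s+x_\perp)$, we have
$$\Gamma(w_t)=\int_{t-\pi/2}^{t+\pi/2}H(s)\,ds.$$
This is a Lipschitz function of $t$, with derivative $H(t+\pi/2)-H(t-\pi/2)$ almost everywhere. On $[0,r]$,
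$$\tfrac{d}{dt}w_{t+\pi/2}=-w_t\le0,\qquad \tfrac{d}{dt}w_{t-\pi/2}=w_t\ge0.$$
Since $g$ is monotone, $H(t+\pi/2)$ is nonincreasing and $H(t-\pi/2)$ is nondecreasing. Hence the derivative is nonincreasing. □

The condition on the loss found in [1] thus has a computational meaning.

**Corollary 1.** *Let $x\sim N(0,I)$, and let $h_{k,w}$ predict $k$ if $w\cdot x>0$ and $k-1$ otherwise. The risk $L(h_{k,w})$ is convex along great-circle arcs in $S_+$, for every $k$ and every monotonically constrained distribution, if and only if the loss is monotone.*

**Proof.** With $z=z_k(y)$ we have $L(h_{k,w})=\mathbb E L(y,k-1)-\Gamma(w)$, so sufficiency follows from Theorem 1.

Conversely, suppose $z_k(j+1)<z_k(j)$. Put $v=(1,\dots,1)/\sqrt m$, and let $y=j+1$ if $v\cdot x>0$ and $y=j$ otherwise. Then $\Gamma(w)$ is a constant plus a positive multiple of the angle between $w$ and $v$. It has a strict minimum at the interior point $v$, so it is not concave. □

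### 3.2 A One-Pass Algorithm

Fix $\delta>0$ and set $a_1=0$. For $i=1,\dots,n$, let $w_i=a_i/|a_i|$, taking any point of $S_+$ if $a_i=0$. Update
$$v_i=\frac{z_i}{\delta}\,\varphi\Big(\frac{w_i\cdot x_i}{\delta}\Big)\big(x_i-(w_i\cdot x_i)w_i\big),\qquad a_{i+1}=(a_i+v_i)_+,\tag{2}$$
where the positive part is taken coordinatewise. Return a uniformly chosen iterate $\hat w$. The running time is $O(mn)$.

Smoothed 0-1 objectives of this kind appear in [18], [12], and the final step of our analysis is Novikoff's perceptron argument [19]. Theorem 1 is what makes the guarantee global.

**Theorem 2.** *Let $x\sim N(0,I)$ in the binary problem. With $\delta=(m/n)^{1/3}$,*
$$\max_{|w|=1}\Gamma(w)-\mathbb E\,\Gamma(\hat w)\le1.2\,(m/n)^{1/3}.$$

**Proof.** For unit $w$, define
$$\Gamma_\delta(w)=\mathbb E[z\Phi(w\cdot x/\delta)]=\mathbb E[z1_{w\cdot\tilde x>0}],\qquad \tilde x=\frac{x+\delta\xi}{\sqrt{1+\delta^2}}.$$
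The vector $\tilde x$ is standard Gaussian. Moreover, $\mathbb E[z\mid\tilde x]=T_\rho g(\tilde x)$ with $\rho=(1+\delta^2)^{-1/2}$, and this function is monotone. So Lemma 1 and Theorem 1 apply to $\Gamma_\delta$. Let $w^*\in S_+$ maximize it over the sphere.

The conditional mean $D_i$ of $v_i$, given the past, is the spherical gradient of $\Gamma_\delta$ at $w_i$. Write $w^*=w_i\cos r+u\sin r$, with $u$ a unit vector orthogonal to $w_i$ and $0\le r\le\pi/2$. Concavity and $r\le\frac\pi2\sin r$ give
$$0\le\Gamma_\delta(w^*)-\Gamma_\delta(w_i)\le r\,D_i\cdot u\le\tfrac\pi2\,D_i\cdot w^*.$$

Since $v_i\perp a_i$, we have $|a_{i+1}|^2\le|a_i|^2+|v_i|^2$. Since $w^*\ge0$, we have $a_{i+1}\cdot w^*\ge(a_i+v_i)\cdot w^*$. Consequently,
$$\sum_iv_i\cdot w^*\le|a_{n+1}|\le\Big(\sum_i|v_i|^2\Big)^{1/2}.$$
Also $\mathbb E|v_i|^2\le m\delta^{-2}\,\mathbb E\varphi(\xi/\delta)^2\le m/(2\sqrt2\pi\delta)$. Taking expectations, we obtain for every $\delta>0$
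$$\max_{|w|=1}\Gamma_\delta(w)-\mathbb E\,\Gamma_\delta(\hat w)\le0.53\sqrt{m/(\delta n)}.\tag{3}$$

Finally, $w\cdot x$ and $w\cdot\tilde x$ differ in sign with probability $\arctan(\delta)/\pi$, so $|\Gamma_\delta-\Gamma|\le\delta/\pi$. For the stated $\delta$, the total error is at most $(0.53+2/\pi)\delta$. □

### 3.3 Ranking

Ranking involves no threshold, so the restriction to the origin costs nothing there. For an independent copy $(x',y')$, the rank loss is
$$R(w)=P\big((y-y')(w\cdot x-w\cdot x')<0\big).$$

**Corollary 2.** *Let $x\sim N(0,I)$ and let the distribution be monotonically constrained, with any $K$. Then $R$ is convex along great-circle arcs in $S_+$. From $2n$ examples, algorithm (2) finds $\hat w$ with*
$$\mathbb E R(\hat w)\le\min_{|w|=1}R(w)+1.2(m/n)^{1/3}.$$
*If $K=2$ and $p=P(y=2)\in(0,1)$, it maximizes the area under the ROC curve with expected error at most $0.53\sqrt{m/n}/(p(1-p))$.*

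**Proof.** Put $z=\operatorname{sign}(y-y')$. The function $\mathbb E[z\mid x,x']$ is nondecreasing in $x$ and nonincreasing in $x'$. The vector $\tilde x=(x-x')/\sqrt2$ is standard Gaussian and independent of $x+x'$, so $\mathbb E[z\mid\tilde x]$ is monotone. For the binary problem $(\tilde x,z)$ we have $R(w)=\frac12P(y\ne y')-\Gamma(w)$, and Theorems 1 and 2 apply.

For $K=2$, the area equals $(\mathbb E[1_{y=2}\Phi(w\cdot x)]-p^2/2)/(p(1-p))$. Apply (3) with $z=1_{y=2}$ and $\delta=1$. □

The assumption on the attributes can be relaxed in two ways. Independent attributes with known continuous distributions become standard Gaussian when replaced by their normal scores, and the constraints are preserved.

We can also take $x\sim N(0,\Sigma)$, for a known positive definite $\Sigma$ with nonnegative entries, and compete with nonnegative weights. After whitening, the weights form the cone $\Sigma^{1/2}\mathbb R^m_+$. Its angles are at most $\pi/2$, and $g$ is nondecreasing along all its directions. The proofs of Theorems 1 and 2 then apply, with the positive part in (2) replaced by projection onto this cone.

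Some assumption is unavoidable. If $x$ is Gaussian on the antichain $\sum_jx^j=0$, the constraints are vacuous and the lower bound of [8] applies.

## 4 Classifiers with Thresholds

The proof of Theorem 1 uses the fact that the hyperplane passes through the center of symmetry. Thresholds require a different method.

**Theorem 3.** *Let $x\sim N(0,I)$ in the binary problem, let $\Gamma^*$ be the largest gain of a halfspace, and let $0<\varepsilon<1/3$. In time $(m/\varepsilon)^{O(\log^2(1/\varepsilon))}$, one can find a set $U$ such that $\Gamma(U)\ge\Gamma^*-\varepsilon$ with probability at least $0.9$.*

We first find a nonnegative direction moderately correlated with the optimal normal. Along lines in that direction, the gain is concave in a suitable coordinate. Put $\ell=\ln(1/\varepsilon)$ and $\lambda=\sqrt{2\ell}$.

### 4.1 The Direction of the Best Halfspace

The vector $\mathbb E[zx]$ can be nearly orthogonal to the optimal normal. This cannot happen once the Gaussian measure is recentered on the optimal hyperplane. The last step of the proof is the usual level-one argument [20].

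**Lemma 2.** *Suppose $\Gamma^*>\max(0,\mathbb Ez)+\varepsilon$. There is an optimal halfspace $U_{w,\theta}$, with $w\in S_+$ and $|\theta|\le\lambda$, such that $c=\mathbb E[g(\theta w+\xi)\xi]$ and $\beta=w\cdot c$ satisfy*
$$\beta\ge\varepsilon/2,\qquad|c|\le3\lambda\beta.$$

**Proof.** It suffices to treat smooth Lipschitz $g$. For general $g$, apply the result to $T_\rho g$, let $\rho\to1$, and pass to a convergent subsequence of the pairs $(w,\theta)$. Both the gain and $c$ are jointly continuous in $(w,\theta)$ and $g\in L^2$.

By compactness and Lemma 1, there is an optimal $U_{w,\theta}$ with $w\in S_+$. This set and its complement both have probability greater than $\varepsilon$, so $|\theta|\le\lambda$.

Write $\xi=sw+\xi_\perp$ and $\bar g(t)=\mathbb Eg(tw+\xi_\perp)$. The derivatives of the gain with respect to $\theta$ and to rotations of $w$ vanish. Up to the factor $\pm\varphi(\theta)$, these conditions read
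$$\bar g(\theta)=0,\qquad\mathbb E[g(\theta w+\xi_\perp)\xi_\perp]=0.$$
Hence $c=\mathbb E[D\xi]$, where
$$D=g((\theta+s)w+\xi_\perp)-g(\theta w+\xi_\perp).$$
Monotonicity gives $sD\ge0$. Therefore $\mathbb E[|D|\mid s]=|\bar g(\theta+s)|$. Put $M=\mathbb E|D|$.

If $\theta\ge0$, then
$$\varepsilon\le\Gamma^*=\int_0^\infty\bar g(\theta+s)\varphi(\theta+s)\,ds\le\int_0^\infty\bar g(\theta+s)\varphi(s)\,ds\le M.$$
If $\theta<0$, the same argument applied to $\Gamma^*-\mathbb Ez$ and to $s<0$ gives $M\ge\varepsilon$.

The function $|\bar g(\theta+s)|+|\bar g(\theta-s)|$ is nondecreasing in $|s|$. By Chebyshev's association inequality,
$$\beta=\mathbb E[|D||s|]\ge M\,\mathbb E|s|=\sqrt{2/\pi}\,M.$$
On the other hand, $|D|\le2$, so for every unit vector $u$,
$$u\cdot c\le\lambda M+2\,\mathbb E(|u\cdot\xi|-\lambda)_+\le\lambda M+4\varphi(\lambda)\le(\lambda+1.6)M.$$
Since $\lambda\ge\sqrt2$, both claims follow. □

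### 4.2 Finding a Correlated Direction

The vector $c$ depends on the unknown shift $\theta w$. We guess only the component of the shift along $w$, and use monotonicity to show that random errors in the other components do little harm. Related ideas are the exponential shifts of [14] and the random reweightings of [21].

**Lemma 3.** *In time $(m/\varepsilon)^{O(\ell)}$, one can compute a list of vectors in $S_+$ with the following property. Under the hypothesis of Lemma 2, with probability at least $0.99$, some $v$ in the list satisfies $v\cdot w\ge1/(44\lambda)$.*

**Proof.** Define
$$A(x)=4\nabla T_{1/4}g(x)=\frac4{\sqrt{15}}\,\mathbb E\Big[g\Big(\frac x4+\frac{\sqrt{15}}4\xi\Big)\xi\Big].$$
Each coordinate satisfies $0\le A^j\le1$, the lower bound coming from monotonicity. With $\mu=4\theta w$, we have $\mathbb EA(\xi+\mu)=c$ and $|\mu|^2\le32\ell$.

*An ideal candidate.* Let $\rho^2=1/\ln(m/\varepsilon)$, let $\zeta\sim N(\mu/\rho,I)$, and put $V=T_\rho A(\zeta)$. Then $V$ is the image of $A(\cdot+\mu)$ under $T_\rho$, evaluated at a standard Gaussian point. Thus $V\ge0$ and $\mathbb EV=c$. By (F2) and $0\le A^j\le1$,
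$$\mathbb E(V^j)^2\le\|A^j(\cdot+\mu)\|_{1+\rho^2}^2\le(c^j)^{2/(1+\rho^2)}\le e^2\max(c^j,\varepsilon/m)^2.$$
Summing over $j$ and using Lemma 2, we get $\mathbb E|V|^2\le e^2(|c|^2+\varepsilon^2)\le(10\lambda\beta)^2$.

*Estimation.* Estimate each Hermite coefficient of $g$ of degree at most $d$ by the average of $z\psi_\alpha(x)$ over $n$ examples. The resulting polynomial $\hat g$ satisfies $\mathbb E\|\hat g-g_{\le d}\|_2^2\le(m+1)^d/n$. Put
$$\hat A=4\nabla T_{1/4}\hat g,\qquad Y=(T_\rho\hat A(\zeta))_+.$$
We have $\hat A-A=T_{1/2}B$, where $B=2\nabla T_{1/2}(\hat g-g)$. Condition on the examples. Using in turn $V\ge0$ with Jensen's inequality, (F3), (F2) and (F1),
$$\begin{aligned}\mathbb E|Y-V|^2&\le\mathbb E|(\hat A-A)(\xi+\mu)|^2\le\varepsilon^{-16}\big\|T_{1/2}|B|\big\|_4^2\\&\le\varepsilon^{-16}\|B\|_2^2\le\varepsilon^{-16}\big(\|\hat g-g_{\le d}\|_2^2+(d+1)4^{-d}\big).\end{aligned}$$
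For suitable $d=O(\ell)$ and $n=(m/\varepsilon)^{O(\ell)}$, this is at most $(\varepsilon/4)^2\le(\beta/2)^2$ with probability $0.995$. On that event, $\mathbb E[w\cdot Y]\ge\beta/2$ and $\mathbb E|Y|^2\le(11\lambda\beta)^2$.

*Guessing.* Let $\mathcal E$ be the set of $\zeta$ for which $w\cdot Y>|Y|/(44\lambda)$. By the Cauchy–Schwarz inequality,
$$\beta/2\le\mathbb E[w\cdot Y]\le\beta/4+11\lambda\beta\,P(\zeta\in\mathcal E)^{1/2},$$
so $P(\zeta\in\mathcal E)\ge(44\lambda)^{-2}$. By (F3), the *standard* Gaussian measure of $\mathcal E$ is at least
$$(44\lambda)^{-4}e^{-|\mu|^2/\rho^2}\ge(44\lambda)^{-4}(m/\varepsilon)^{-32\ell}.$$
The algorithm draws $(m/\varepsilon)^{O(\ell)}$ standard Gaussian points $\zeta$ and lists $Y/|Y|$ whenever $Y\ne0$. With probability $0.995$, one of the points lies in $\mathcal E$. □

### 4.3 A Concave Relaxation

Given a direction, the problem becomes a form of quantile regression [22].

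**Lemma 4.** *Given $v\in S_+$ and an integer $d$, one can find in time $\mathrm{poly}((m+1)^d,1/\varepsilon)$ a set $U$ such that, with probability at least $0.99$,*
$$\Gamma(U)\ge\Gamma(U_{w,\theta})-\varepsilon-\big(1-(v\cdot w)^2\big)^{(d+1)/2}$$
*for all $\theta$ and all unit vectors $w$ with $v\cdot w>0$.*

**Proof.** Use the coordinates $t=\Phi(v\cdot x)$ and $x_\perp=x-(v\cdot x)v$. They are independent, $t$ is uniform on $(0,1)$, and $g(t,x_\perp)$ is nondecreasing in $t$. Extend $g$ by $-1$ for $t\le0$ and by $1$ for $t\ge1$. For a function $p$ of $x_\perp$, define
$$\Psi(p)=\mathbb E\int_{p(x_\perp)}^1g(t,x_\perp)\,dt,\qquad U_p=\{t>p(x_\perp)\}.$$
The functional $\Psi$ is concave and 1-Lipschitz in $L^1$. Moreover, $\Psi(p)\le\Gamma(U_p)$, with equality when $0\le p\le1$.

We have $U_{w,\theta}=U_{p^*}$ for $p^*(x_\perp)=P(w\cdot x\le\theta\mid x_\perp)$. This function is $T_\rho$ applied to the indicator of a halfspace, with $\rho^2=1-(v\cdot w)^2$; if $\rho=0$, it is constant. By (F1), its truncation to degree $d$ has norm at most 1 and lies within $\rho^{d+1}$ of $p^*$. It therefore suffices to maximize $\Psi$, with error $\varepsilon$, over polynomials $p=\sum_\alpha a_\alpha\psi_\alpha$ of degree at most $d$ with $|a|\le1$. Let $N\le(m+1)^d$ be the number of coefficients.

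Put $\delta=\varepsilon/2$, and let $\Psi_\delta(p)$ be the average of $\Psi(p+s)$ over $|s|\le\delta$. Then $\Psi_\delta$ is concave and $|\Psi_\delta-\Psi|\le\delta/2$. Let $b(p)$ be the length of the part of $[p-\delta,p+\delta]$ above 1, minus the length of its part below 0. One example gives the unbiased estimate
$$-\psi_\alpha(x_\perp)\,\frac{z1_{|t-p(x_\perp)|\le\delta}+b(p(x_\perp))}{2\delta}$$
of $\partial\Psi_\delta/\partial a_\alpha$. The vector of these estimates has second moment at most $N/\delta^2$.

After $n$ steps, averaged projected stochastic gradient ascent on the unit ball has expected error at most $\sqrt N/(\delta\sqrt n)$ [23]. By Markov's inequality, $n=O(N/\varepsilon^4)$ makes this error at most $\varepsilon/2$ with probability $0.99$. We return $U_p$ for the resulting $p$. □

**Proof of Theorem 3.** Run Lemma 4 on every vector from Lemma 3, with $d=\lceil2(44\lambda)^2\ell\rceil=O(\ell^2)$. Add $\emptyset$ and $\mathbb R^m$ to the candidates.

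If the hypothesis of Lemma 2 fails, one of these two sets has gain at least $\Gamma^*-\varepsilon$. Otherwise, with probability $0.98$, some candidate has gain at least $\Gamma^*-2\varepsilon$.

Choose the best candidate on a fresh sample. By Hoeffding's inequality, a sample of size $O(\varepsilon^{-2})$ times the logarithm of the number of candidates loses at most a further $\varepsilon$, with probability $0.99$. Finally, replace $\varepsilon$ by $\varepsilon/3$. □

### 4.4 Multiclass Problem

Call a loss *convex in the prediction* if $z_2(y)\ge\dots\ge z_K(y)$ for all $y$. Every loss $c(y-k)$ with convex $c$ has this property and is monotone. This includes the absolute, squared and asymmetric linear losses studied in [1].

**Corollary 3.** *Let $x\sim N(0,I)$, let the distribution be monotonically constrained, and let the loss be monotone and convex in the prediction, with $|z_k|\le1$. In time $(Km/\varepsilon)^{O(\log^2(K/\varepsilon))}$, one can find $h$ such that, with probability at least $0.9$,*
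$$L(h)\le L(h')+\varepsilon$$
*for every classifier $h'$ whose sets $\{h'\ge k\}$ are halfspaces. This includes all weighted sums with $K-1$ thresholds.*

**Proof.** For each $k$, apply Theorem 3 to $z=z_k(y)$ with accuracy $\varepsilon/(2K)$. Repeat $O(\log K)$ times and validate, so that with probability $0.9$ all the resulting sets $U_k$ have error at most $\varepsilon/K$.

Put $h=1+\sum_k1_{U_k}$. Since $z_k$ is nonincreasing in $k$, we have $\sum_kz_k1_{h\ge k}\ge\sum_kz_k1_{U_k}$ pointwise. The claim follows from (1). □

## 5 A Lower Bound

An SQ algorithm [24] accesses the distribution only by submitting functions $Q(x,y)\in[-1,1]$. It receives $\mathbb EQ$ up to an adversarial error of at most $\tau$, the *tolerance*. Our construction uses moment matching as in [25], [14]. The additional difficulty is to keep the instances monotonically constrained.

**Theorem 4.** *There is $c>0$ such that the following holds for every sufficiently large prime $q$, with $m=q^2$ and $\varepsilon=m^{-4}/20$. Consider the monotonically constrained two-class distributions with $x\sim N(0,I)$ whose Bayes classifier is a halfspace with nonnegative weights. An SQ algorithm that attains excess 0-1 risk at most $\varepsilon$ on each of them, with probability at least $2/3$, must use tolerance below $m^{-c\ln m}$ or more than $\exp(m^{1/4})$ queries.*

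**Proof.** *A function of one variable.* Let $\gamma=m^{-4}=\Phi(-\theta)$ and $d=\lfloor\frac12\log_2m\rfloor$. The polynomials $r_j(s)=\psi_j(\sqrt2s)$ are orthonormal for the density $e^{-s^2}/\sqrt\pi$. The identity $\sqrt{j!}\,\psi_j(u)=\mathbb E(u+i\xi)^j$ gives
$$\mathbb Er_j(\xi)^2\le\mathbb E(2\xi_1^2+\xi_2^2)^j/j!\le4^j.$$
Hence $b_j=\mathbb E[r_j(\xi)1_{\xi<-\theta}]$ satisfies $|b_j|\le2^j\sqrt\gamma$. Put
$$\omega(s)=\sqrt2\,e^{-s^2/2}\sum_{j\le d}b_jr_j(s),\qquad\chi(s)=\omega(s)-1_{s<-\theta}.$$
Then $\mathbb E[\omega(\xi)r_j(\xi)]=b_j$, so $\chi$ is orthogonal to all polynomials of degree at most $d$.

The Hermite functions $e^{-s^2/2}r_j(s)$ are bounded by 1 [26]. By the recurrence for their derivatives, the latter are bounded by $\sqrt{2j+2}$. Thus $|\omega|$ and $|\omega'|$ are $O(2^d\sqrt{d\gamma})$. For large $m$ both are at most $1/m$, and $\|\chi\|_2\le1$.

*The distributions.* Index the attributes by $\mathbb F_q^2$. For each polynomial $f$ over $\mathbb F_q$ of degree at most $\sqrt q$, let $w_f$ be the indicator of its graph divided by $\sqrt q$, as in [27]. There are at least $q^{\sqrt q}$ such unit vectors, with pairwise inner products in $[0,m^{-1/4}]$.

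Write $s_f=w_f\cdot x$ and $t=\frac1m\sum_jx^j$, and let $[\cdot]$ denote clipping to $[0.1,0.4]$. Define the conditional probabilities of class 2 by
$$\eta_f=\big[\tfrac14+t+\tfrac12\omega(s_f)\big]+\tfrac121_{s_f\ge-\theta},\qquad\eta_0=\big[\tfrac14+t\big]+\tfrac12.$$
Since $|\omega'|\le1/m$, each $\eta_f$ is monotone. Its Bayes classifier predicts class 2 on $\{s_f\ge-\theta\}$, and $|2\eta_f-1|\ge0.2$. Outside the event $|t|>0.1$, whose probability is at most $2e^{-m/200}$, we have $\eta_f-\eta_0=\chi(s_f)/2$.

*Counting.* By (F1), for $f\ne f'$,
$$|\mathbb E[\chi(s_f)\chi(s_{f'})]|\le\kappa:=m^{-(d+1)/4}.$$
Choose $c$ so that $m^{-c\ln m}\ge4\sqrt\kappa$, and suppose $\tau\ge4\sqrt\kappa$. For a query $Q$, put $B(x)=(Q(x,2)-Q(x,1))/2$. Its means under $\eta_f$ and $\eta_0$ differ by $\mathbb E[B\chi(s_f)]+O(e^{-m/200})$, and the last term is at most $\tau/2$ in absolute value.

Suppose $|\mathbb E[B\chi(s_f)]|>\tau/2$ for $J$ values of $f$. Summing with the appropriate signs gives $J\tau/2\le\sqrt{J+J^2\kappa}$, so $J\le1/\kappa$. Hence the mean under $\eta_0$ is a valid answer for all but $1/\kappa$ of the distributions.

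Let the oracle give this answer whenever it is valid, and fix the random bits of the algorithm. After $T$ queries, the output is the same for all but $T/\kappa$ values of $f$.

A successful output disagrees with the Bayes classifier with probability at most $5\varepsilon=\gamma/4$. For large $m$, two distinct Bayes classifiers disagree with probability at least
$$2\gamma-2P(s_f+s_{f'}<-2\theta)\ge2\gamma-2\Phi(-1.3\theta)\ge\gamma.$$
So a fixed output succeeds for at most one $f$. The success probability, averaged over $f$, is at most $(T/\kappa+1)q^{-\sqrt q}$. This tends to zero if $T\le\exp(m^{1/4})$. □

The same count shows that restricting the *classifier* to nonnegative weights would not give Theorem 2. For fixed $\varepsilon$, [8] provides $\chi:\mathbb R\to[-1,1]$ that is orthogonal to polynomials of degree up to $\Omega(1/\varepsilon^2)$ and has $\mathbb E[\chi(\xi)\operatorname{sign}\xi]\ge4\varepsilon$. Take $\eta_f=(1+\chi(s_f))/2$ and $\eta_0=1/2$. A classifier with values $\pm1$ that is within $\varepsilon$ of the risk of $U_{w_f,0}$ has correlation at least $2\varepsilon$ with $\chi(s_f)$. Counting the output as one more query gives the bound $m^{\Omega(1/\varepsilon^2)}$. The speedup therefore comes from the constraints on the *distribution*.

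## 6 Nonlinear Models

In this section, $x=F(\xi)$ for a monotone 1-Lipschitz map $F$, which the learner need not know. Examples are the uniform distribution on a cube and, after scaling, Gaussian factor models with nonnegative loadings.

Let $\sigma(u)=1/(1+e^{-u})$. For a score $f$, consider the sigmoid objective
$$S_\delta(f)=\mathbb E[z\sigma(f(x)/\delta)].$$
The next theorem shows that approximate stationarity suffices, unless the classifier is almost constant. The corresponding result of [12] concerns halfspaces under a noise condition. Here monotonicity takes the place of that condition, through an inequality in the spirit of directed isoperimetry [28].

**Theorem 5.** *In the binary problem with $x=F(\xi)$, let $f$ and $f^*$ be monotone and 1-Lipschitz. Suppose that $gf^*\ge0$ almost surely and that $P(|f^*|\le t)\le Bt$ for all $t>0$. Let $0<\delta\le1$ and $a>0$ satisfy $a\le\mathbb E\sigma(f/\delta)\le1-a$. Let*
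$$\Delta=\delta^{-1}\mathbb E[z\sigma'(f/\delta)(f^*-f)]$$
*be the derivative of $S_\delta$ at $f$ in the direction $f^*-f$. Then the excess risk $r=\Gamma(\{g>0\})-\Gamma(\{f>0\})$ satisfies*
$$r^2\le16B(\Delta+B\delta)/a.$$

**Proof.** Composing all functions with $F$, we may assume that $x$ is standard Gaussian. Put $p=\sigma(f/\delta)$ and $V=\int_0^1T_\rho\nabla p\,d\rho$. Then $V\ge0$. Gaussian integration by parts and $0\le p\le1$ give
$$|V|\le\int_0^1\frac{d\rho}{\sqrt{2\pi(1-\rho^2)}}\le1.$$

Let $G\ge0$ be bounded, Lipschitz and nonincreasing. Since $\nabla G\cdot V\le0$, (F4) yields
$$\operatorname{Cov}(Gp,p)=\mathbb E[\nabla(Gp)\cdot V]\le\mathbb E[G|\nabla p|]\le\delta^{-1}\mathbb E[Gp(1-p)].$$
The left side equals $(1-\mathbb Ep)\,\mathbb E[Gp]-\mathbb E[Gp(1-p)]$. Therefore
$$a\,\mathbb E[Gp]\le2\delta^{-1}\mathbb E[Gp(1-p)].\tag{4}$$
By truncation and smoothing, (4) holds for every nonincreasing $G\ge0$. By symmetry, it holds for nondecreasing $G\ge0$ with $1-p$ in place of $p$ on the left.

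Apply these inequalities to $G=g_-f^*_-$ and $G=g_+f^*_+$, respectively, where the subscripts denote negative and positive parts. These two functions sum to $gf^*$. Put
$$\mathcal M=\{f>0,\ g<0\}\cup\{f\le0,\ g>0\},\qquad Z=\delta^{-1}\mathbb E[p(1-p)gf^*].$$
Since $p\ge1/2$ on $\{f>0\}$ and $p\le1/2$ elsewhere, we obtain $\mathbb E[gf^*1_{\mathcal M}]\le4Z/a$. On the other hand, $r=\mathbb E[|g|1_{\mathcal M}]$, so
$$\mathbb E[gf^*1_{\mathcal M}]\ge\int_0^{r/B}(r-Bt)\,dt=\frac{r^2}{2B}.$$

It remains to bound $Z$. Using $\sigma'(u)\le e^{-|u|}$ and $e^{-u}(u-b)\le e^{-b-1}$, we get
$$\Delta\ge\frac Z2-\mathbb E\Big[e^{-|f|/\delta}\Big(\frac{|f|}\delta-\frac{|f^*|}{2\delta}\Big)_+\Big]\ge\frac Z2-\frac1e\,\mathbb Ee^{-|f^*|/(2\delta)}\ge\frac Z2-B\delta.$$
Combining the three bounds proves the theorem. □

Consider now scores $f_w(x)=w\cdot b(x)$, with a feature map $b:\mathbb R^m\to\mathbb R^N$ satisfying $\mathbb E|b|^2\le R^2$. Let $w$ range over a compact convex set $W$ of diameter at most 1, onto which we can project efficiently. Assume that each $f_w$ is monotone and 1-Lipschitz. After scaling, this covers additive value functions with piecewise linear components, Choquet integrals, and bounded nonnegative combinations of ramp-shaped rules, each with an intercept.

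**Corollary 4.** *In this setting, suppose that some $f^*=f_{w^*}$ with $w^*\in W$ satisfies the hypotheses of Theorem 5. Let $B,R\ge1$, let $a,\varepsilon\in(0,1)$, and put $\delta=a\varepsilon^2/(32B^2)$. Suppose we are given $w_0\in W$ with*
$$S_\delta(f_{w_0})\ge\max(0,\mathbb Ez)+2a.$$
*Then minibatch projected gradient ascent attains excess risk at most $\varepsilon$, with probability at least $0.9$, in time polynomial in $N,R,B,1/a,1/\varepsilon$.*

**Proof.** The gradient of $S(w)=S_\delta(f_w)$ is $\beta$-Lipschitz, with $\beta=R^2/\delta^2$. Put $\kappa=B\delta/9$. At each step, estimate the gradient by a vector $v$ with error at most $\kappa$. Let $w^+$ be the projection of $w+v/\beta$ onto $W$, and put $s=|w^+-w|$.

The projection satisfies $(v-\beta(w^+-w))\cdot(w'-w^+)\le0$ for all $w'\in W$. Taking $w'=w$ and $w'=w^*$ gives
$$S(w^+)\ge S(w)+\beta s^2/2-\kappa s,\qquad\nabla S(w^+)\cdot(w^*-w^+)\le2\beta s+\kappa.$$
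Stop and return $w^+$ as soon as $\beta s\le4\kappa$. Every earlier step gains at least $4\kappa^2/\beta$, so there are at most $1+\beta/(2\kappa^2)$ steps. By Chebyshev's inequality, batches of polynomial size make all the gradient estimates accurate with probability $0.9$.

The last step loses at most $\kappa^2/(2\beta)\le a$. So the output satisfies $S\ge\max(0,\mathbb Ez)+a$, which implies $a\le\mathbb E\sigma(f/\delta)\le1-a$. It also has $\Delta\le9\kappa=B\delta$. Theorem 5 gives $r\le\varepsilon$. □

The distributions of Theorem 4 meet all the other hypotheses with polynomial parameters. For SQ algorithms, the starting point therefore cannot be dispensed with.

## 7 Conclusions

We showed that monotonicity constraints remain useful when the training set contains no comparable objects. For standard Gaussian attributes, they make linear ranking and classification by halfspaces through the origin into convex problems on the sphere. With thresholds, they permit agnostic learning in quasi-polynomial time, while polynomial time is impossible for SQ algorithms. For nonlinear Lipschitz models, under the hypotheses of Section 6, they replace the usual noise conditions.

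Three questions remain open. The exponents in Theorems 3 and 4 differ by a factor of $\log(1/\varepsilon)$. The classifier of Theorem 3 need not be a halfspace, or even monotone, and we do not know whether it can be made so in the same time. Finally, we have no agnostic guarantee for discrete attribute scales.

## References

[1] W. Kotłowski and R. Słowiński, "On Nonparametric Ordinal Classification with Monotonicity Constraints," *IEEE Trans. Knowledge and Data Eng.*, vol. 25, 2013.

[2] Q. Han, T. Wang, S. Chatterjee, and R.J. Samworth, "Isotonic Regression in General Dimensions," *Annals of Statistics*, vol. 47, 2019.

[3] N.H. Bshouty and C. Tamon, "On the Fourier Spectrum of Monotone Functions," *J. ACM*, vol. 43, 1996.

[4] J. Lange and A. Vasilyan, "Agnostic Proper Learning of Monotone Functions: Beyond the Black-Box Correction Barrier," *Proc. FOCS*, 2023.

[5] C.F. Manski, "Maximum Score Estimation of the Stochastic Utility Model of Choice," *J. Econometrics*, vol. 3, 1975.

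[6] A.K. Han, "Non-Parametric Analysis of a Generalized Regression Model," *J. Econometrics*, vol. 35, 1987.

[7] A.T. Kalai, A.R. Klivans, Y. Mansour, and R.A. Servedio, "Agnostically Learning Halfspaces," *SIAM J. Computing*, vol. 37, 2008.

[8] I. Diakonikolas, D.M. Kane, T. Pittas, and N. Zarifis, "The Optimality of Polynomial Regression for Agnostic Learning under Gaussian Marginals," *Proc. COLT*, 2021.

[9] S. Tikhonov and A. Vasilyan, "Proper Agnostic Learning of Functions of Halfspaces under Gaussian Marginals," arXiv:2605.27594, 2026.

[10] P. Awasthi, M.-F. Balcan, and P.M. Long, "The Power of Localization for Efficiently Learning Linear Separators with Noise," *J. ACM*, vol. 63, 2017.

[11] A. Daniely, "A PTAS for Agnostically Learning Halfspaces," *Proc. COLT*, 2015.

[12] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis, "Learning Halfspaces with Massart Noise under Structured Distributions," *Proc. COLT*, 2020.

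[13] I. Diakonikolas, D.M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis, "Efficiently Learning Halfspaces with Tsybakov Noise," *Proc. STOC*, 2021.

[14] I. Diakonikolas, D.M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis, "Learning General Halfspaces with General Massart Noise under the Gaussian Distribution," *Proc. STOC*, 2022.

[15] A.T. Kalai and R. Sastry, "The Isotron Algorithm: High-Dimensional Isotonic Regression," *Proc. COLT*, 2009.

[16] P. Wang, N. Zarifis, and J. Diakonikolas, "Efficient Optimization on the Euclidean Sphere: Riemannian Gradient Alignment as a Unifying Principle," arXiv:2609.07723, 2026.

[17] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[18] J.L. Horowitz, "A Smoothed Maximum Score Estimator for the Binary Response Model," *Econometrica*, vol. 60, 1992.

[19] A.B.J. Novikoff, "On Convergence Proofs on Perceptrons," *Proc. Symp. Math. Theory of Automata*, 1962.

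[20] M. Talagrand, "How Much Are Increasing Sets Positively Correlated?" *Combinatorica*, vol. 16, 1996.

[21] B. Barak, J.A. Kelner, and D. Steurer, "Dictionary Learning and Tensor Decomposition via the Sum-of-Squares Method," *Proc. STOC*, 2015.

[22] R. Koenker and G. Bassett, "Regression Quantiles," *Econometrica*, vol. 46, 1978.

[23] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust Stochastic Approximation Approach to Stochastic Programming," *SIAM J. Optimization*, vol. 19, 2009.

[24] M. Kearns, "Efficient Noise-Tolerant Learning from Statistical Queries," *J. ACM*, vol. 45, 1998.

[25] I. Diakonikolas, D.M. Kane, and A. Stewart, "Statistical Query Lower Bounds for Robust Estimation of High-Dimensional Gaussians and Gaussian Mixtures," *Proc. FOCS*, 2017.

[26] J. Indritz, "An Inequality for Hermite Polynomials," *Proc. Am. Math. Soc.*, vol. 12, 1961.

[27] N. Nisan and A. Wigderson, "Hardness vs Randomness," *J. Computer and System Sciences*, vol. 49, 1994.

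[28] S. Khot, D. Minzer, and M. Safra, "On Monotonicity Testing and Boolean Isoperimetric-Type Theorems," *SIAM J. Computing*, vol. 47, 2018.
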